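# Heterogeneous multicrew road restoration when travel is no slower than repair: a tight $\Theta(\sqrt{\log^* q})$ approximation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how well the heterogeneous multicrew scheduling and routing problem (MCSRP) in road restoration can be approximated under three assumptions. Repair time is the size of the damage divided by the speed of the crew. No crew needs longer to drive along an arc than the fastest crew needs to repair it, so intact arcs take no travel time. Relief paths have no length limit. The network and the number of crews are arbitrary. For $q$ distinct repair speeds, we compute in polynomial time one synchronized schedule that is within a factor $O(\sqrt{\log^* q})$ of optimal for the total weighted accessibility time, the worst-case accessibility time and every weighted $\ell_p$ norm between them. We prove a matching NP-hardness bound for every large fixed $q$, which holds even if all crews drive at the same speed. When travel times are zero, the factor becomes an absolute constant.

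**keywords:** Road restoration; heterogeneous crews; synchronization; approximation algorithms; hardness of approximation.

## 1 Introduction

Floods, landslides and storms can bury a road network and cut whole towns off from relief. The crews that reopen the roads come from different agencies and work at very different speeds. They also depend on one another, since no crew can pass a blockage before its repair is finished. Moreno et al. (2020) formulated this situation as the MCSRP. They proved it NP-hard and tested integer programming models on instances with up to five crews. They also observed that additional crews make accessibility times more equitable. Their work leaves open what an efficient algorithm can guarantee for a large mixed fleet, and whether efficiency and equity can be guaranteed together.

We answer these questions for networks in which repair dominates travel. Specifically, we assume that each crew has a repair speed, that driving along any arc takes no longer than its fastest repair, and that relief paths may have any length. Let $q$ be the number of distinct repair speeds and $\log^*$ the iterated logarithm. Under these assumptions, the contributions are the following:

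1. We give a polynomial-time $O(\sqrt{\log^* q})$-approximation on general networks. One schedule achieves it for both the total and the worst-case accessibility time.
2. We obtain a constant factor when travel times are zero.
3. We show that a schedule that ignores travel can be made routable and synchronized with a slowdown of $O(\sqrt{\log^* q})$.
4. We prove that the factor in item 1 is optimal up to a constant unless P = NP.

The square root comes from a balance. The crews fall into $O(\log^* q)$ layers of speeds, and the work within one layer can be pipelined. If crews relocate $h$ times, the trips cost time proportional to $h$, and each layer adds a delay proportional to $1/h$. The best choice is $h\approx\sqrt{\log^* q}$. Doing better requires deciding which shortcuts to repair so that distant sites can share crews, and we show that this decision is hard.

Section 2 discusses earlier work, and Section 3 states the problem and the results. Section 4 develops a linear programming formulation. Section 5 turns its solutions into schedules, and Section 6 concludes. The hardness proof is in Appendix A.

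## 2 Background literature

Akbari and Salman (2017) introduced synchronized routes for identical crews and bounded the gap of their relaxation by the number of crews. Ajam et al. (2022) gave an exact model and heuristics for the latency version. With one crew and no travel times, the problem is known as flowtime network construction (Averbakh and Pereira, 2012) or expanding search (Alpern and Lidbetter, 2013). It has constant-factor approximations (Hermans et al., 2022; Griesbach et al., 2023), and Griesbach et al. (2026) study norm objectives for a single searcher. Tan et al. (2017) treat identical crews on trees, with repairs allowed in any order.

Different speeds have been studied in two related settings. Gørtz et al. (2016) give a constant factor for vehicle routing, where no vehicle waits for another. In precedence-constrained scheduling on $m$ related machines, there is neither a network to choose nor any travel. Li (2020) gives a factor $O(\log m/\log\log m)$ there, and constant factors are known for the makespan of chains (Woeginger, 2000; Chekuri and Bender, 2001). Table 1 compares these results. We know of no earlier guarantee of comparable strength that combines network choice, different speeds and synchronization. A threshold of order $\log^* n$ is known for asymmetric $k$-center (Chuzhoy et al., 2005).

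Table 1: Guarantees for related problems with $m$ crews.

| Reference | Network | Crews | Travel | Synchronization | Guarantee |
|---|---|---|---|---|---|
| Akbari and Salman (2017) | general | identical | ✓ | ✓ | $m$ |
| Moreno et al. (2020) | general | heterogeneous | ✓ | ✓ | NP-hard; exact models |
| Griesbach et al. (2023) | general | one | | | $2e+\varepsilon$ |
| Tan et al. (2017) | tree | identical | | | $2-1/m$ |
| Gørtz et al. (2016) | general, no repairs | different speeds | ✓ | | $O(1)$ |
| Li (2020) | fixed precedences | different speeds | | ✓ | $O(\log m/\log\log m)$ |
| This paper, (A1)–(A3) | general | different speeds | | ✓ | $O(1)$ |
| This paper, (A1)–(A3) | general | different speeds | ✓ | ✓ | $\Theta(\sqrt{\log^* q})$ |

Our proofs borrow several ideas. The linear program couples copies of the connected facility location relaxation of Gupta et al. (2001), and we round it by filtering (Lin and Vitter, 1992). Tasks are cut from tours in the spirit of Frederickson et al. (1978) and Khuller et al. (1995). Pipelining combines random delays (Leighton et al., 1994; Kumar et al., 2009) with the rounding of basic solutions (Lenstra et al., 1990). Doubling deadlines follows Blum et al. (1994). The reduction uses random copies without short cycles, as in Andrews (2004) and Dinitz et al. (2016).

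## 3 Problem description

Let $G=(V,E)$ be a connected undirected graph with depot $0$ and demands $d_v\ge0$. Each arc $e$ has a *size* $r_e\ge0$. If $r_e>0$, a damaged node lies at the midpoint of $e$. The crews form an explicitly listed set $\mathcal K$ and start at the depot. Crew $k$ drives along $e$ in time $\tau_{ke}$, half of it on each side of the midpoint.

A repair is performed on site, by one crew and without interruption. No crew may pass a damaged node before its repair ends. An arc is *open* if it is intact or repaired. The accessibility time $Z_v$ is the first time at which open arcs connect $v$ to the depot. We assume the following.

- **(A1)** Crew $k$ has a speed $s_k>0$ and repairs $e$ in time $r_e/s_k$. There are at most $q$ distinct speeds.
- **(A2)** $\tau_{ke}\le r_e/s_{\max}$ for all $k$ and $e$, where $s_{\max}=\max_k s_k$.
- **(A3)** Relief paths have no length limit.

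If (A2) holds only up to a factor $\gamma\ge1$, our upper bounds are multiplied by $\gamma$.

A *travel-free* schedule is one that is feasible when all travel times are set to zero. For a given schedule, let $U(t)$ be the demand that is still inaccessible at time $t$. Let $U^*(t)$ be its minimum over all travel-free schedules, taken separately for each $t$. Throughout, $\log^*$ is taken to be at least 1.

**Theorem 1.** *Under (A1)–(A3), a deterministic polynomial-time algorithm finds a schedule with*
$$U(\alpha t)\le 3\,U^*(t)\qquad\text{for all }t\ge0,$$
*where $\alpha=O(\sqrt{\log^* q})$. If all travel times are zero, then $\alpha=O(1)$.*

Since $\sum_v d_vZ_v^p=\int_0^\infty pt^{p-1}U(t)\,dt$, this schedule is within a factor $3\alpha$ of optimal for $(\sum_v d_vZ_v^p)^{1/p}$, for all $p\ge1$ at once. The case $p=1$ is the objective of Moreno et al. (2020). The schedule is also within a factor $\alpha$ of optimal for $\max\{Z_v:d_v>0\}$.

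**Theorem 2.** *Under (A1)–(A3), a travel-free schedule of length $T$ can be converted in polynomial time into a feasible schedule of length $O(\sqrt{\log^* q})\,T$ that makes the same nodes accessible.*

**Theorem 3.** *There is a constant $c>0$ such that, for every sufficiently large fixed $q$, it is NP-hard to approximate the total weighted or the worst-case accessibility time within a factor $c\sqrt{\log^* q}$. This holds under (A1)–(A3) with $\tau_{ke}=r_e/s_{\max}$ for all $k$ and $e$.*

Assumption (A2) excludes intact arcs with positive travel time, which do occur in the instances of Moreno et al. (2020). Theorem 1 fails without such a restriction unless P = NP, even for one crew of speed 1. To see this, take a set cover instance with $m$ sets. Join the depot to a node for each set $S$ by an intact arc of travel time 1. For each $x\in S$, join $S$ to the demand node $x$ by a tiny damaged arc followed by an intact arc of travel time $2m+4$. The optimal worst-case accessibility time is then within a constant factor of the minimum cover size, which is NP-hard to approximate within a logarithmic factor (Dinur and Steurer, 2014).

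**Conventions.** We contract intact arcs and scale time so that $s_{\max}=1$. Distances, written $\operatorname{dist}$, are measured by size. By (A2), driving a distance $x$ on open arcs takes time at most $x$.

We allow an arc to be scheduled for repair several times. Keeping only the repair that ends first gives a feasible schedule in which no arc opens later.

The *tree* of a travel-free schedule contains, for each node other than the depot that it reaches, the arc whose repair first makes that node accessible. Along each root path of this tree, the repairs take place one after another.

## 4 Mathematical formulation

### 4.1 Tiers of crews

In Sections 4 and 5, all speeds are rounded down to powers of 16. This costs a factor of at most 16.

Set $\sigma_1=1$, and let $c_i$ be the total speed of the crews of speed at least $\sigma_i$. Let $\sigma_{i+1}$ be the largest crew speed for which the corresponding total is at least $2c_i$. Stop at the first index $L$ for which no such speed exists, and put $\sigma_0=\infty$ and $\sigma_{L+1}=0$. *Tier $i$* consists of the crews with speed in $[\sigma_i,\sigma_{i-1})$. Write $n_i=c_i/\sigma_i\ge1$. For $i<L$,
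$$\sigma_{i+1}\le\sigma_i/16,\qquad c_{i+1}\ge2c_i,\qquad n_{i+1}\ge32\,n_i.\tag{1}$$
Hence $L\le\min\{q,\log_2(2|\mathcal K|)\}$. Moreover, for $i\le L$,
$$\text{tier } i \text{ has total speed}\ge c_i/2,\qquad \text{the crews faster than }\sigma_{i+1}\text{ have total speed}<2c_i.\tag{2}$$

### 4.2 Plans and task forests

Let $O\ni0$ be a set of accessible nodes, and let $G/O$ be the graph in which $O$ is contracted to the root $0$. Fix a range of tiers $a,\dots,b$.

A *plan of value $\theta$* is a tree in $G/O$ that contains the root, together with a tier $i(e)\in[a,b]$ for each of its arcs. The arcs of tier $i$ must have total size at most $c_i\theta$, and $\sum_e r_e/\sigma_{i(e)}\le\theta$ must hold on each root path. A plan covers the nodes of its tree.

The *natural tier* of an arc repaired at speed $s$ is the index $i$ with $\sigma_{i+1}<s\le\sigma_i$. By (2), the tree of a travel-free schedule of length $T$, with its natural tiers, is a plan of value $2T$.

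A *task* $J$ is a connected subgraph with a start node, a tier $i(J)$ and total size $r(J)$. It may be a single node. Crew $k$ can execute it from its start and return there in time $r(J)/s_k+2r(J)\le3r(J)/s_k$.

In a *task forest*, each task either starts in $O$ or has a parent task of smaller tier index that contains its start. The forest covers $O$ and the nodes of its tasks. It has *value $\theta$* if the tasks of tier $i$ have total size at most $c_i\theta/4$, and $\sum_J r(J)/\sigma_{i(J)}\le\theta$ holds along each branch of the forest.

### 4.3 Linear program and rounding

**Proposition 1.** *Given $O$, the tiers $a,\dots,b$ and $\theta>0$, one can find in polynomial time a task forest of value $O(\theta)$ on these tiers. Its uncovered demand is at most twice that of any plan of value $\theta$. For $i<b$, it has at most $24i^2c_i/\sigma_{i+1}$ tasks of tier $i$.*

*Proof.* We work in $G/O$. The variable $z_v\in[0,1]$ indicates whether $v\neq0$ is covered. For $a\le i\le b$, the variables $y^i_e\ge0$ describe a tree, and $x^i_{vu}\ge0$ assigns $v$ to its node $u$. Write
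$$\rho^{a-1}_v=z_v\operatorname{dist}(v,0),\qquad \rho^i_v=\sum_u\operatorname{dist}(v,u)\,x^i_{vu}.$$
We minimize $\sum_vd_v(1-z_v)$ subject to
$$\sum_u x^i_{vu}=z_v,\qquad y^i(\delta(W))\ge\sum_{u\in W}x^i_{vu}\quad\text{for all } W\not\ni0,\tag{3}$$
$$\sum_er_ey^i_e\le3c_i\theta,\qquad \rho^b_v=0,\qquad\sum_{i=a}^b\frac{\rho_v^{i-1}}{\sigma_i}\le2\theta,\tag{4}$$
for all $i$ and $v$. Here $\delta(W)$ is the set of arcs leaving $W$. The cut constraints can be separated by minimum cuts.

*The program is a relaxation.* Take a plan of value $\theta$ and a probability distribution $\mu$ on its nodes. Let $\mu(e)$ be the mass below arc $e$. Order the arcs by nonincreasing $\mu(e)$, with ancestors first in ties. Let $F_i$ be the shortest prefix of size at least $2c_i\theta$, or the whole tree if there is none, and let $F_{a-1}=\{0\}$.

Each $F_i$ is a subtree containing the root. Its size is at most $3c_i\theta$, because every arc has size at most $\sigma_a\theta$. The arcs of tier at most $i$ have total size less than $2c_i\theta$. Hence $F_b$ is the whole tree, and the greedy order gives
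$$\sum_v\mu_v\operatorname{dist}(v,F_i)\le\sum_{e\notin F_i}\mu(e)r_e\le\sum_{e:\,i(e)>i}\mu(e)r_e .$$
By (1),
$$\sum_v\mu_v\sum_{i=a}^b\frac{\operatorname{dist}(v,F_{i-1})}{\sigma_i}\le\sum_e\mu(e)r_e\sum_{i\le i(e)}\frac1{\sigma_i}\le2\sum_e\frac{\mu(e)r_e}{\sigma_{i(e)}}\le2\theta .$$
This holds for every $\mu$. By the minimax theorem, there is a random tuple $(F_i)$ of such trees with $\mathbb E\sum_i\operatorname{dist}(v,F_{i-1})/\sigma_i\le2\theta$ for every node $v$ of the plan. Set $z_v=1$ on these nodes and $z_v=0$ elsewhere. Put $y^i_e=\Pr[e\in F_i]$. For $z_v=1$, let $x^i_{vu}$ be the probability that $u$ is the nearest node of $F_i$ to $v$. This solution satisfies (3) and (4).

*Centers.* Solve the program and put $S=\{v:z_v\ge1/2\}$. The demand outside $S\cup\{0\}$ is at most twice the optimal value. For $v\in S$, define
$$R_v^{a-1}=4\rho_v^{a-1},\qquad R^i_v=4\rho_v^i+\sigma_{i+1}\theta/i^2\quad(a\le i<b),\qquad R_v^b=0.$$
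Fix $i\in[a,b]$. By Markov's inequality, $x^i_{v\,\cdot}$ puts mass at least $1/4$ on the ball of radius $R^i_v$ around $v$.

Scan $S$ by nondecreasing $R^i_v$. Make $v$ a *center* if it is farther than $4R^i_v$ from the root and from all earlier centers. Let $X_i$ be the set of centers, and put $X_{a-1}=\emptyset$. Then $X_b=S$, and
$$\operatorname{dist}(v,X_i\cup\{0\})\le4R^i_v\qquad(v\in S,\ a-1\le i\le b).\tag{5}$$

The balls around the centers are disjoint and avoid the root. Contract each of them to a terminal. The vector $4y^i$ is then feasible for the cut relaxation of the Steiner tree problem on these terminals and the root. From such a vector, one can compute a Steiner tree of at most twice its cost (Goemans and Williamson, 1995). Doubling the tree gives a closed walk of length at most $48c_i\theta$.

A segment of this walk between consecutive distinct terminals is at least half as long as the distance between their centers. So $G/O$ has a closed walk of length at most $96c_i\theta$ through the root and $X_i$. For $i<b$, the centers and the root are at mutual distance greater than $4\sigma_{i+1}\theta/i^2$. Therefore $|X_i|\le24i^2c_i/\sigma_{i+1}$.

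*Tasks.* Put $H=X_{i-1}\cup\{0\}$, and fix one position on the walk for each center. Repeatedly choose an unassigned center $u$ with the largest value $g=\operatorname{dist}(u,H)$. Create a task of tier $i$ from a shortest path from $H$ to $u$ and the arcs that lie within distance $g/2$ of $u$ along the walk. Assign to this task all unassigned centers in that range.

The task has size at most $2g$, which is at most $4\operatorname{dist}(u',H)$ for each center $u'$ assigned to it. It meets the root at most in its start, so it is connected in $G$ as well. The stretches of the walk of radius $g/4$ around the chosen centers are disjoint. Hence the tasks of tier $i$ have total size at most $384c_i\theta$. If a task starts in $X_{i-1}$, its parent is the task of tier $i-1$ assigned to that center.

For $v\in S$, consider the branch that ends in the task of tier $b$ assigned to $v$. Let $p_i$ be the size of its task of tier $i$, or zero if there is none. The center through which the branch leaves this task is within distance $\sum_{j>i}p_j$ of $v$. By (5),
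$$p_i\le16R_v^{i-1}+4\sum_{j>i}p_j.$$
Put $P=\sum_ip_i/\sigma_i$. By (1) and (4), $P\le16(8\theta+2\theta)+\frac4{15}P$, so $P=O(\theta)$. Deleting the tasks that lie on none of these branches completes the proof. □

## 5 Properties and scheduling algorithms

### 5.1 Sharing and pipelining tasks

**Proposition 2.** *Consider a team of total speed $s$ whose members have speed at least $\sigma$. Consider a list of tasks, each of size at most $\sigma w$, with total size at most $sw$. Suppose that the distances between consecutive starts add up to at most $\Lambda$. Then the list can be split into consecutive parts so that crew $k$ receives size at most $3s_kw$ and distance at most $2\Lambda s_k/s$.*

*Proof.* Give each task a position in $[0,2s]$, equal to the size of the earlier tasks divided by $w$, plus the distance up to its start times $s/\Lambda$. Give crew $k$ the tasks in an interval of length $2s_k$. □

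In particular, one tier of a forest of value $\theta$ takes time $O(\theta)$, apart from travel between tasks. The next result will let many tiers finish together within the same bound.

Suppose that a forest of value $\theta$ lies in $\ell$ consecutive tiers. The *width* $w(J)$ is the least of $\theta/\ell,2\theta/\ell,4\theta/\ell,\dots$ that is at least $r(J)/\sigma_{i(J)}$. At most $\ell$ widths occur, and the widths along a branch add up to at most $3\theta$. The *type* of $J$ is $(i(J),w(J))$. The *slots* of type $(i,w)$ are the intervals $[jw,(j+1)w]\subseteq[0,7\theta]$ with $j$ an integer.

**Proposition 3.** *Let $Q_{iw}$ be the total size of the tasks of type $(i,w)$. In polynomial time, each task can be given a slot of its type, after the slot of its parent, so that each slot of type $(i,w)$ receives total size at most*
$$\bigl(Q_{iw}/\theta+14\ell^2\sigma_i\bigr)\,w .$$

*Proof.* Let $o(J)$ be twice the sum of the widths of the proper ancestors of $J$. A *shift* $\varphi\in\{0,\dots,\ell-1\}$ places $J$ in the first slot of its type that starts at or after $\varphi\theta/\ell+o(J)$. This slot ends by time $7\theta$. It follows the slot of the parent whenever the shift of the parent is no larger.

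At most $w\ell/\theta$ shifts place $J$ in a given slot. Under uniformly random shifts, the expected load of a slot of type $(i,w)$ is therefore at most $Q_{iw}w/\theta$. There are at most $14\ell^2$ slots in total.

Start with the uniform distribution for every task, and process the tiers in increasing order. When tier $i$ is reached, each of its tasks has the same distribution as all its descendants. Treat these common distributions as variables restricted to their current supports. Move to a vertex of the polytope on which all expected slot loads are unchanged. There is one equation per task of tier $i$ and one per slot, so at most $14\ell^2$ tasks of tier $i$ keep a nondeterministic shift. Call them exceptional.

At the end, give every exceptional task the shift 0. All descendants of a nonexceptional task have the same deterministic shift as that task, so shifts never decrease along a branch. In each slot, the nonexceptional tasks contribute at most the expected load, and the exceptional ones at most $14\ell^2\sigma_iw$. □

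**Corollary 4.** *Suppose that $a\ge2$ and $n_{a-1}\ge30\ell^3$. A forest of value $\theta$ on the tiers $a,\dots,a+\ell-1$, whose roots start at accessible nodes, has a travel-free schedule of length $O(\theta)$.*

*Proof.* For each type $(i,w)$, greedily form a team from tier $i$ with total speed at least $Q_{iw}/\theta+14\ell^2\sigma_i$. Each team overshoots by less than $\sigma_{i-1}$. The teams of tier $i$ thus use speed at most $c_i/4+15\ell^3\sigma_{i-1}\le c_i/2$, which is available by (2). By Proposition 2, a team finishes each of its slots in time $O(w)$. It remains to stretch the timetable by a constant factor. □

### 5.2 Schedules without travel

Corollary 4 needs many crews. When the fastest tiers contain few crews, we handle them by enumeration.

**Proposition 5.** *Given $T$ and at most $N$ sets of nodes, one can do one of the following in time $2^{O(N^3)}$ times a polynomial: find a travel-free schedule of length $5T$ that makes a node of each set accessible, or certify that no such schedule of length $T$ exists.*

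*Proof.* Suppose that a schedule of length $T$ exists. Keep the root paths of its tree to one node of each set. At most $N$ of these arcs are under repair at any time. Mark the chosen nodes and the branching nodes. Cut $[0,T]$ at the times, at most $2N$, at which a marked node becomes accessible.

Call an arc *crossing* if a cut time lies in the interior of its repair. There are at most $2N^2$ crossing arcs. The other arcs repaired in one interval $I$ form at most $N$ paths, none of which lies above another.

Let $p_1\ge p_2\ge\cdots$ be the sizes of these paths. Let $s'_1\ge s'_2\ge\cdots$ be the speeds of the crews that work on them, padded with zeros. Then $\sum_{j\le m}p_j\le|I|\sum_{j\le m}s'_j$ for every $m$. Assign the whole paths, in this order, to these crews so that no crew works longer than $2|I|$. If path $m$ fitted on none of the first $m$ crews, we would have
$$\sum_{j<m}p_j+mp_m>2|I|\sum_{j\le m}s'_j .$$
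This is impossible because $mp_m\le\sum_{j\le m}p_j$. (The step is the familiar comparison of preemptive and nonpreemptive schedules; compare Woeginger, 2000.)

Replace each interval $I$ by three parts of lengths $|I|$, $2|I|$ and $|I|$, and repair its paths in the middle part. Each crossing arc keeps its crew. It starts at its old offset in the third part of its first interval, and it is allotted time until its old offset in the first part of its last interval. A crew occupied by one crossing arc throughout $I$ receives no path in $I$, so there is no conflict. We obtain a schedule of length $4T$ with at most $M=5N^2$ jobs, each a path repaired by one crew.

We may assume that it uses only the $M$ fastest crews. Rounding the durations up to multiples of $T/M$ increases its length to at most $5T$.

Now enumerate all *patterns*. A pattern is a rooted tree with at most $M$ jobs as its arcs, a crew and a time interval on this grid for each job, and a tree node for each given set. There are $2^{O(N^3)}$ patterns. Discard those that violate precedence or give a crew overlapping intervals.

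We seek a map from the nodes of the pattern to $V$. The root must go to the depot, and each designated node into its set. The ends of each job must be at distance at most its duration times the speed of its crew. Dynamic programming from the leaves finds such a map if one exists. Repairing a shortest path for each job then gives the required schedule. □

**Proposition 6.** *Given $T$, one can find in polynomial time a travel-free schedule of length $O(T)$ that leaves demand at most $3U^*(T)$ inaccessible.*

*Proof.* Apply Proposition 1 with $O=\{0\}$, all tiers and value $2T$. It gives a forest of value $\theta=O(T)$ with uncovered demand at most $2U^*(T)$. Put $N=\lceil(\log_2(2|\mathcal K|))^{1/3}\rceil$. Then $L\le N^3$, and $2^{O(N^3)}$ is polynomial. Let $p$ be the number of tiers with $n_i\le N$.

*The first $p$ tiers.* Suppose that $p\ge1$. The tasks of tier at most $p$ form, with the depot, a connected subgraph of size at most $c_p\theta/2$. Cut a closed walk through this subgraph into $\lceil n_p\rceil\le N$ stretches, each of length at most $\sigma_p\theta$. Assign each of its nodes to one stretch that contains it.

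For each covered node $v$, follow a branch that covers $v$ upward until it enters this subgraph. The entry node is within distance $\sigma_p\theta$ of $v$. Group the covered nodes by the stretch of their entry node.

Apply Proposition 5 to every subfamily of the groups, and keep a successful subfamily of greatest demand. A schedule attaining $U^*(T)$ reaches a node of every group, except for groups of total demand at most $U^*(T)$. So we lose at most $U^*(T)$ more demand.

After time $5T$, each retained group has an accessible node. The path from that node to its entry node, together with the stretch, forms a task of size at most $2\sigma_p\theta$. These tasks have total size at most $4c_p\theta$, so tier $p$ executes them in time $O(\theta)$ by Proposition 2. We keep the tasks of tiers greater than $p$ that hang from the retained stretches.

*The remaining tiers.* Execute tier $p+1$ by Proposition 2. Then proceed in rounds. If $a$ is the first remaining tier, execute the next $\max\{1,\lfloor(n_{a-1}/30)^{1/3}\rfloor\}$ tiers in time $O(\theta)$, by Corollary 4 or Proposition 2.

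Since $n_{p+1}>N$, the first round can take $\Omega(N^{1/3})$ tiers. By (1), the second can take $2^{\Omega(N^{1/3})}$ tiers, which exceeds $L$ once $N$ is larger than an absolute constant. For smaller $N$, the number $L$ is itself bounded. Hence $O(1)$ rounds suffice. □

### 5.3 Schedules with travel

We now prove Theorem 2. Scale so that $T=1$, and let $\mathbb T$ be the tree of the given schedule. We repair and drive only on $\mathbb T$, and measure distances in $\mathbb T$. The path between two accessible nodes is then always open.

On each root path, the arcs repaired at speed at most $\sigma$ have total size at most $\sigma$. Thus $\mathbb T$ has depth at most 1. Moreover, by (2), for each $i$,
$$\text{the root paths of any } m \text{ nodes have a union of size at most } 2c_i+m\sigma_{i+1}.\tag{6}$$

The *height* of an arc is the largest size of a descending path that begins with it. Let $\mathbb T_\lambda$ be the subtree formed by the depot and the arcs of height greater than $2\lambda$. Let $c(\lambda)$ be the total speed of the crews faster than $\lambda$. For $\lambda>0$,
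$$\mathbb T_\lambda\text{ has at most }c(\lambda)/\lambda\text{ leaf arcs, and size at most }2c(\lambda).\tag{7}$$
Indeed, its leaf arcs begin arc-disjoint descending paths of size greater than $2\lambda$. On each of them, crews faster than $\lambda$ repair more than $\lambda$, which bounds their number. In $\mathbb T_\lambda$ itself, these crews repair at most $c(\lambda)$, and the other crews repair at most $\lambda$ per leaf arc.

Call a task forest in $\mathbb T$ *compact* if, for each $i$, the starts of its tasks of tier at most $i$ lie in a subtree of size at most $50i^2c_i$. Put $f(a)=\lfloor2^{a/2}\rfloor$.

**Proposition 7.** *There is an absolute constant $a^*$ with the following property. Let $a\ge a^*$, and consider a compact forest of value $\theta\ge1/a$ on tiers in $[a,f(a))$. Each crew that is used can be given a home among the starts of the root tasks so that, once these starts are accessible and the crews are at home, the forest can be executed in time $O(\theta)$, including travel.*

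*Proof.* Put $\ell=f(a)-a$ and $z=\lfloor a/2\rfloor$. Walk around $\mathbb T$ depth first, and count only the distance covered in $\mathbb T_{\sigma_z}$. Start a new *zone* whenever this count passes a multiple of $\sigma_z$, and put each node in the zone of its first visit. By (7), there are at most $5n_z$ zones. Each has diameter at most $5\sigma_z$.

Assign each tree of the forest to the zone in which its root starts. Any two starts of tasks assigned to one zone are at distance at most $5\sigma_z+2\sigma_a\theta$. By (1), this is at most $\theta/\ell$ for large $a$.

Fix a tier $i$. In each zone, take the tasks of tier at most $i$, and join the starts of the roots among them in depth-first order. A closed walk through this connected subgraph lists the tasks of tier $i$ of the zone. Let $\Lambda_i$ be its length. By compactness,
$$\sum_{\text{zones}}\Lambda_i\le c_i\theta+200i^2c_i=O(ai^2c_i\theta).$$

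Apply Proposition 3 separately in each zone. For each zone and each type $(i,w)$ occurring in it, form a team from tier $i$ of total speed at least
$$Q_{iw}/\theta+14\ell^2\sigma_i+\Lambda_i\sigma_{i-1}\ell/\theta ,$$
where $Q_{iw}$ and $\Lambda_i$ refer to that zone. Including the overshoot, the teams of tier $i$ use speed at most
$$c_i/4+75\ell^3n_z\sigma_{i-1}+O(a\ell^2i^2\sigma_{i-1})\,c_i .$$
Here $\ell,i\le2^{a/2}$. By (1), $n_z\sigma_{i-1}\le32^{1-a/2}c_i$ and $\sigma_{i-1}\le16^{2-a}$. The total is therefore at most $c_i/2$ for large $a$, so the teams exist.

The home of a crew is any root start in its zone. Split each slot by Proposition 2. A crew then drives at most $\theta/\ell$ to its first task and at most $2\theta/\ell$ between tasks. It spends at most $9w$ executing them. Stretching the timetable by a factor 12 makes it feasible. □

Enlarge $a^*$ so that $f(a)>2a$ and $f(f(a))\ge2^a$ for all $a\ge a^*$. Put $A_1=1$. Let $A_{m+1}=A_m+1$ if $A_m<a^*$, and $A_{m+1}=f(A_m)$ otherwise. The tiers in $[A_m,A_{m+1})$ form *layer $m$*. There are $O(\log^*q)$ nonempty layers.

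Consider a compact forest of value $\theta\ge1/a$ that lies in $m$ consecutive layers, the first beginning at tier $a\ge a^*$. If its roots start at accessible nodes, it can be executed in time
$$2+O(m\theta).\tag{8}$$
To do so, apply Proposition 7 to each layer. At the outset, every crew drives to the start of the root task above its home, which takes time at most 2. When its layer is due, it drives home along the opened branch in time at most $\theta$. Thus the long trip is paid for only once.

*Proof of Theorem 2.* Let $h\ge a^*$ be the least integer with $A_{h^2}>L$. Then $h=O(\sqrt{\log^*q})$.

*Bands.* Put $a_1=1$ and $a_{j+1}=A_{jh}$ for $j\ge1$. Let $\lambda_j=\sigma_{a_{j+1}}/h$ if $a_{j+1}\le L$. Otherwise let $\lambda_j=0$ and stop. *Band $j$* consists of the arcs of $\mathbb T_{\lambda_j}$ that belong to no earlier band. There are at most $h$ bands, and the band index never decreases along a root path.

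Let $b_j$ be the last tier with $\sigma_{b_j}>\lambda_j$. We will repair band $j$ with the tiers $a_j,\dots,b_j$. By (1), $b_j<a_{j+1}+\log_{16}h<A_{jh+1}$. Hence these tiers lie in at most $h+1$ layers, and bands $j$ and $j+2$ use disjoint tiers. By (2) and (7), $c(\lambda_j)<2c_{b_j}$, and $\mathbb T_{\lambda_j}$ has size at most $4c_{b_j}$.

Give each arc of band $j$ the tier in $[a_j,b_j]$ closest to its natural tier. Consider the arcs of band $j$ whose repairs lie within a time interval of length $w$. We claim that they satisfy both conditions of a plan of value $4w+2/h$.

For $i<b_j$, the arcs of tier $i$ are repaired by crews faster than $\sigma_{i+1}$, so their total size is at most $2c_iw$. In tier $b_j$, crews faster than $\lambda_j$ contribute at most $c(\lambda_j)w$. Arcs under repair at the same time lie on different root paths. By (7), the other crews therefore also contribute at most $c(\lambda_j)w$. This proves the load condition.

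On a root path, the arcs whose tier index was not increased contribute at most $w$. The others occur only for $j\ge2$ and have tier $a_j$. Their total size is at most $2\lambda_{j-1}$, so they contribute at most $2/h$. This proves the claim.

A forest obtained from Proposition 1 for arcs of band $j$ is compact. For $i<b_j$, it has at most $48i^2c_i/\sigma_{i+1}$ tasks of tier at most $i$, and (6) applies. For $i\ge b_j$, all its starts lie in $\mathbb T_{\lambda_j}$.

*The first band.* Band 1 is a plan of value $O(1)$. Apply Proposition 1 to this subtree with unit demands. We obtain a forest of value $O(1)$ that covers the band.

Execute its tiers below $a^*$ one at a time. The tasks of tier at most $i$ form a connected subgraph of size $O(c_i)$, so Proposition 2 gives time $O(1)$ per tier, including travel. Execute the other tiers by (8). This takes time $O(h)$.

*The other bands.* For $j\ge2$ and $1\le m\le h$, consider the arcs of band $j$ whose original repair starts in $[(m-1)/h,m/h)$. Let $B_{jm}$ contain those whose repair ends by $m/h$, and let $C_{jm}$ contain the rest. In *step* $j+m$ we repair first $B_{jm}$ and then $C_{jm}$. Every proper ancestor of one of these arcs belongs to band 1, to an earlier step, or to $B_{jm}$.

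With the open part of $\mathbb T$ contracted, $B_{jm}$ is therefore a plan of value $6/h$. Apply Proposition 1 to the open part together with $B_{jm}$, with unit demands. It gives a compact forest that covers $B_{jm}$. We may take its value $\theta$ to be $\Theta(1/h)$ and at least $1/h\ge1/a_j$. By (8), this forest takes time $2+O((h+1)/h)=O(1)$.

Next, regard each arc of $C_{jm}$ as a separate root task. By the claim with $w=1$, these tasks form a forest of value $O(1)$. All of them are under repair at time $m/h$ in the original schedule. For $i<b_j$, those of tier at most $i$ thus have distinct crews faster than $\sigma_{i+1}$, and there are at most $2c_i/\sigma_{i+1}$ of them. By (6) and the size bound on $\mathbb T_{\lambda_j}$, the forest is compact. It has no precedences, so all its layers can run in parallel. Proposition 7 gives time $O(1)$, including the trips to the homes.

In each step, process all even bands in parallel and then all odd bands. There are at most $2h$ steps, each of length $O(1)$. The total length is $O(h)$. □

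### 5.4 One schedule for all objectives

*Proof of Theorem 1.* Let $r_{\min}$ be the least arc size. For $T=r_{\min},2r_{\min},4r_{\min},\dots$, up to the first value that is at least $\sum_er_e$, compute the schedule of Proposition 6. If some travel time is positive, convert it by Theorem 2. Execute these schedules in order, with the crews retracing their routes to the depot after each one.

For $t<r_{\min}$, no schedule reaches any node other than the depot, so the inequality is trivial. Otherwise, let $T$ be the first value in the sequence with $T\ge t$, or the last value if there is none. Then $T\le2t$ and $U^*(T)\le U^*(t)$, since $U^*$ vanishes at the last value. The schedule for $T$ ends by time $O(\sqrt{\log^*q})\,t$, or by time $O(t)$ without travel. It leaves demand at most $3U^*(T)$ inaccessible. The rounding of the speeds changes only the constant. □

## 6 Conclusions

Under (A1)–(A3), the approximation threshold of the MCSRP is $\Theta(\sqrt{\log^*q})$ unless P = NP. The guarantee does not depend on the size of the network or on the ratio between the speeds. One schedule attains it for the total and the worst-case accessibility time together. The factor is constant if $q$ is bounded or if travel times vanish, so its growth is due to the interaction of many repair speeds with travel.

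The constants are large, and the algorithm has not been tested computationally. Finding practical constants is one direction for further work. Another is to determine the threshold when intact roads have positive travel times or relief paths have length limits. The set cover example of Section 3 shows that, for the worst-case objective, the threshold in the first of these settings is at least logarithmic.

## A Hardness proof

We prove Theorem 3 by a reduction from label cover. An instance is a bipartite graph, an alphabet, and a set of satisfying pairs of labels for each edge. We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998; Feige, 1998).

*There is a constant $C$ such that, for each fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most an $\varepsilon$ fraction of the edges. This holds for regular graphs whose degree and alphabet size are at most $\varepsilon^{-C}$.*

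The usual statement has left degree $d_L$ and right degree $d_R$. Replacing each left vertex by $d_L$ copies and each right vertex by $d_R$ copies makes the graph regular and preserves the optimal fraction.

Fix a positive integer $\Gamma$, and put $D=100\Gamma^2$ and $\varepsilon=10^{-9}\Gamma^{-2}$. Let the instance have $n$ vertices, and let the integer $a=\operatorname{poly}(\Gamma)$ bound its degree and alphabet size. We construct a restoration instance with two properties:

- In the satisfiable case, all demand can be made accessible by time 12.
- In the other case, at least half of the demand is inaccessible at time $\Gamma$ in every schedule.

All travel times are $\tau_{ke}=r_e$, and $s_{\max}=1$.

### A.1 Construction

Put
$$\eta=\frac1{100Da^2},\qquad t=300D^2a^5,\qquad\lambda=\frac1{8tD},\qquad g=\frac{2t+1}{\lambda},\qquad R=YDa^3,$$
where $Y$ is a multiple of $8tD$ chosen below. Note that $\eta Yt=3R$.

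*Corridors.* For each vertex $v$ and label $\beta$, create $R$ node-disjoint *resource arcs* of size $\lambda$, called the copies of $(v,\beta)$. For each edge $vv'$, create $Y$ *corridors*. A corridor is a sequence of $D$ new nodes, called *sites*.

Consecutive sites are joined by one *route* for each satisfying pair $(\beta,\beta')$. The route passes through $t$ copies of $(v,\beta)$ and $t$ copies of $(v',\beta')$, all chosen independently and uniformly. It joins these $2t$ resource arcs and its two sites in series by $2t+1$ new *connectors* of size $1/g$. A route has length between $1/(4D)$ and $1/(2D)$.

The *incidence multigraph* joins a corridor to a resource arc once for each time that the corridor chooses it. A corridor is *defective* if one of the following holds.

1. For its edge, there are a position between consecutive sites, a satisfying pair and one label of that pair such that at least $\eta Y$ of the $Y$ corresponding routes together use fewer than $R/2$ copies of that label.
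2. It lies on a cycle of the incidence multigraph with at most $g$ corridors.

A union bound over the sets of routes and the sets of copies shows that the first event has probability at most $2Da^2\,2^Y2^R2^{-3R}$.

For the second event, each corridor makes at most $M=2tDa^2$ choices, and at most $aYM$ choices concern any one pair $(v,\beta)$. There are therefore at most $M^{2p}(aY)^{p-1}$ potential cycles with $p$ corridors through a given corridor. Each occurs with probability $R^{-p}\le Y^{-p}$. So the second event has probability at most $g(aM^2)^g/Y$.

For a suitable $Y=2^{\operatorname{poly}(\Gamma)}$, both probabilities are at most $1/4$. Each event depends on a number of choices that is bounded in terms of $\Gamma$. The method of conditional expectations thus finds, in polynomial time, an outcome in which at most half of the corridors are defective. Delete the defective corridors, and let $N\ge nY/4$ be the number that remain.

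Color the corridors so that two of them receive different colors whenever their sites are joined by a path with fewer than $g$ connectors. The edges of two such corridors are at distance at most $g$ in the line graph of the label cover instance. Hence $\chi=Y(2a)^{g+1}$ colors suffice.

Now add the depot. Join it by an arc of size 1 to every site and to both ends of every resource arc. Add $B=14nR\lambda\le N$ *base crews* of speed 1.

*Demand trees.* Put $\Lambda=\chi D/\lambda$. Build a forest with $\chi$ roots, one per color, and with all leaves at depth $D$. Number its nodes $1,2,\dots$ in breadth-first order as they are created. A node $u$ of depth less than $D$ has $\Lambda^{2u}$ children, joined to it by arcs of size $\Lambda^{-u}/D$. We call these *$u$-arcs*.

At each site, attach a copy of the tree of its color, with the site as root. Give the copy one unit of demand, and divide this unit equally at each node until it reaches the leaves. The total demand is $ND$. For each corridor and each internal node $u$ of the tree of its color, add $\Lambda^{2u}$ crews of speed $\Lambda^{-u}$, called *$u$-crews*.

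Let $Q_j$ be the number of forest nodes of depth at most $j$. Then $Q_0=\chi$ and $Q_{j+1}\le Q_j(1+\Lambda^{2Q_j})$. Since $Q_1\ge\Lambda$, we have $Q_{j+1}\le2^{2^{Q_j}}$ for $j\ge1$. The number $q(\Gamma)$ of distinct speeds therefore satisfies
$$\log^*q(\Gamma)=O(D)=O(\Gamma^2).\tag{9}$$
For fixed $\Gamma$, the construction takes polynomial time.

### A.2 The satisfiable case

Take a satisfying labeling. Between consecutive sites, select the route that corresponds to it. The selected routes use resource arcs of total size at most $nR\lambda$. Their connectors have total size at most $naYD\lambda\le nR\lambda$.

No remaining corridor uses a resource arc twice. So each component of the selected subgraph has size at least $(D-1)/(4D)\ge1/5$, and there are at most $10nR\lambda$ components. Cut a closed walk around each component into walks of length at most $1+\lambda$. This gives at most $4nR\lambda+10nR\lambda=B$ walks.

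Each base crew repairs the arc from the depot to the start of one walk, and then that walk. This ends by time 5. By time 8, every other crew can be at the first site of its corridor.

Continue in rounds of length $2/D$. Number the sites of each corridor $0,\dots,D-1$. In round $i+j$, the $u$-crews of the corridor, for all $u$ of depth $j$, repair the $u$-arcs at site $i$, one arc per crew. The arcs above them were opened in earlier rounds. A crew drives along at most one route and at most twice the depth of a demand tree, which takes less than $1/D$. Its repair takes $1/D$. After $2D-1$ rounds, and so by time 12, all demand is accessible.

### A.3 The unsatisfiable case

Fix any schedule. Only base crews can finish a resource arc by time $\Gamma$, because $\lambda\Lambda>\Gamma$. Hence at most $\Gamma B/\lambda=14\Gamma nR$ resource arcs are open at that time.

Starting with these arcs, repeatedly add any resource arc that is the only one missing from some route. Let $\mathcal O$ be the final set. Each route causes at most one addition, and there are at most $nYDa^3=nR$ routes. Thus $|\mathcal O|\le15\Gamma nR$. Call a route *complete* if all its resource arcs are in $\mathcal O$. Call a corridor *broken* if it has no complete route.

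**Proposition 8.** *At least $92\%$ of the $N$ corridors are broken.*

*Proof.* Call a label *heavy* at $v$ if at least $R/2$ of its copies are in $\mathcal O$. There are at most $30\Gamma n$ heavy pairs $(v,\beta)$. So at most $1\%$ of the vertices have more than $3000\Gamma$ heavy labels, and they touch at most $2\%$ of the edges.

At every other vertex with a heavy label, choose one at random. This shows that the edges between such vertices that have a satisfying pair of heavy labels form a fraction of at most $(3000\Gamma)^2\varepsilon<1\%$.

Consider any other edge that still has corridors. Each of its satisfying pairs contains a label that is not heavy. Since the first defect does not occur, each position and satisfying pair has fewer than $\eta Y$ complete routes. So the edge has fewer than $Da^2\eta Y=Y/100$ unbroken corridors. In total, the unbroken corridors are at most $4\%$ of the original ones, and hence at most $8\%$ of the remaining ones. □

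**Proposition 9.** *At time $\Gamma$, every open path between two distinct sites of broken corridors of the same color has length at least 1.*

*Proof.* A simple path of length less than 1 between two sites avoids the depot and the demand trees, and it has fewer than $g$ connectors. The coloring excludes such a path between different corridors of the same color.

Suppose that such a path joins two sites of one broken corridor $X$. Among the simple paths between these sites that use only connectors and arcs of $\mathcal O$, choose a path $P$ with the fewest connectors. It has fewer than $g$. Since the second defect does not occur, the corridors whose connectors lie on $P$, together with all their resource arcs, span a tree in the incidence multigraph.

Suppose that this tree contains a corridor other than $X$. Let $X'$ be one farthest from $X$, and let $e$ be the resource arc next to $X'$ in the direction of $X$. Then $X'$ shares no resource arc except $e$ with the other corridors of the tree.

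Take a maximal subpath of $P$ made of connectors of $X'$ and resource arcs of $X'$ other than $e$. It must run from one end of $e$ to the other, so it forms a cycle with $e$ inside $X'$. Every cycle in a corridor consists of two entire routes. Hence all other resource arcs on the route through $e$ lie in $\mathcal O$, and therefore $e\in\mathcal O$. Replacing the subpath by $e$ reduces the number of connectors, a contradiction.

Thus $P$ lies within $X$. It then contains an entire route, which is complete. This contradicts the assumption that $X$ is broken. □

Give each arc of a demand tree a *weight* equal to the demand below it. Call the arc *quick* if its repair ends by time $\Gamma$ and within time $2\Gamma/D$ after its upper end becomes accessible. A leaf that is accessible at time $\Gamma$ has at least $D/2$ quick arcs above it. We show that the quick arcs at any one depth weigh at most $ND/4$. Summing over the $D$ depths then shows that the accessible demand is at most $ND/2$.

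Let $p_u$ be the demand below one copy of $u$, so that a $u$-arc has weight $p_u\Lambda^{-2u}$. In each tree, the values $p_u$ at one depth add up to 1. A crew slower than the $u$-crews needs time at least $\Lambda/D>\Gamma$ for a $u$-arc. Every quick arc at the given depth is therefore of one of three kinds.

1. *It lies at a site of an unbroken corridor.* By Proposition 8, these arcs weigh at most $0.08ND$.

2. *It is a $u$-arc repaired by a crew faster than the $u$-crews.* These crews have total speed at most $B+N\sum_{u'<u}\Lambda^{u'}\le2N\Lambda^{u-1}$. By time $\Gamma$, they repair $u$-arcs of weight at most $2\Gamma NDp_u/\Lambda$. Summed over $u$, this is at most $2\Gamma ND\chi/\Lambda\le0.01ND$.

3. *It is a $u$-arc repaired by a $u$-crew at a site of a broken corridor.* By Proposition 9, one crew works at no more than $\Gamma+1$ such sites by time $\Gamma$. Each repair takes time $1/D$, so the crew makes at most $2\Gamma$ quick repairs of $u$-arcs per site. If $N_\kappa$ corridors have the color $\kappa$ of $u$, there are $N_\kappa\Lambda^{2u}$ such crews. They contribute weight at most $4\Gamma^2N_\kappa p_u$. Summed over $u$, this is at most $4\Gamma^2N=0.04ND$.

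The total is at most $0.13ND<ND/4$. So at least half of the demand is inaccessible at time $\Gamma$.

The total weighted accessibility time is therefore at most $12ND$ in the satisfiable case and greater than $\Gamma ND/2$ in the other case. The worst-case accessibility time is at most 12 in the first case and greater than $\Gamma$ in the second. By (9), for every large $q$ there is a $\Gamma=\Omega(\sqrt{\log^*q})$ with $q(\Gamma)\le q$. This proves Theorem 3. □
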